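# Continuous-Type Bayesian Distribution Estimates with the Linear Marginalization Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution estimate has the marginalization property if estimating from linearly transformed data gives the same result as transforming the estimate. The filtered-variate Dirichlet estimate has this property and has a density, but it is not Bayesian. The Dirichlet-process estimate has the property and is Bayesian, but it has atoms. We determine when all three features can be had together, in dimension $k\ge2$. Suppose the prior is carried by densities, each positive on a connected open set and zero elsewhere, and that the predictive variance is finite from some sample size on. Then the predictive distribution has the marginalization property if and only if the prior is a point mass or a conjugate prior for normal sampling. No parametric form, smoothness, or continuity is assumed. Under these conditions, an estimate with the property cannot learn a nonnormal population.

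## 1. INTRODUCTION

A Bayesian who wishes to estimate a multivariate distribution has had to choose between two conveniences. The Dirichlet process (Ferguson 1973) lets each marginal distribution be estimated from the marginal data alone, but its realizations are discrete (Blackwell 1973). Priors on densities (Leonard 1978; Lo 1984; Lenk 1988) remove the atoms, but the estimate of a marginal need no longer be the marginal of the estimate. Dickey, Garthwaite, and Bian (1989), recalling Savage's discomfort with nonparametric problems, obtained both conveniences by giving up Bayes' theorem. Their filtered-variate Dirichlet estimate has a density, and it commutes with every linear transformation of the data, including those that lower the dimension. Its two extreme forms are the empirical distribution and a fitted normal distribution.

We ask whether Bayes' theorem had to be given up, and find that it did. Consider priors on densities with connected supports and eventually finite predictive variance, in two or more dimensions. Apart from point masses, the only ones whose estimates commute with linear maps are the conjugate priors for normal sampling. The marginalization property thus dictates the likelihood as well as the prior.

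The closest earlier work takes the likelihood as given. For coordinate marginals, the property follows from prior independence of marginal and conditional distributions, the strong hyper Markov property of Dawid and Lauritzen (1993). Geiger and Heckerman (2002) showed that for normal sampling with $k\ge3$, this independence characterizes the normal-Wishart prior density. They treated bivariate normal and multinomial sampling under further independence assumptions (1998, 1997), and they remarked in 2002 that they knew of no other sampling families satisfying their axioms. Our hypothesis involves all directions, so it does not subsume theirs, but it leaves the sampling family free. Diaconis and Ylvisaker (1979) characterized conjugate priors within a given exponential family. Invariance arguments can yield normal sampling, but they leave the prior free (Diaconis, Eaton, and Lauritzen 1992).

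Our proof turns the direction of projection continuously. We find that the copula of two future projected observations depends on neither the direction nor the data. Hahn, Martin, and Walker (2018) described Bayesian updating by such copulas, and Stöber, Joe, and Czado (2013) studied data-free conditional copulas within the elliptical and Archimedean classes. We then reach a separable differential equation for the integrated quantile functions. Up to a factor, these are the support functions of the zonoid regions of Koshevoy and Mosler (1997). The equation is solved with a fact borrowed from the Hurwitz and Hilbert proofs of Minkowski's inequality (see Schneider 2014): a certain operator on the circle has only one positive eigenvalue.

Section 2 states the theorem. Sections 3, 4, and 5 derive the invariance of the copula and its consequences. Section 6 shows that the predictive distributions are elliptical, and Section 7 identifies them. Section 8 completes the proof and gives two corollaries.

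## 2. THE MARGINALIZATION PROPERTY FOR A BAYESIAN ESTIMATE

Let $P$ be an unknown distribution on $R^k$ with prior $\Pi$. Given $P$, let $Z_1,Z_2,\dots$ be independent with law $P$. Write $m$ for the law of $Z_1$. For data $z=(z_1,\dots,z_n)$, write $\Pi^z$ for the posterior and $m^z$ for the predictive distribution of $Z_{n+1}$. Then $m^z$ is the posterior mean of $P$, the usual Bayesian distribution estimate. It has the **marginalization property** for a matrix $\mathbf B$ if, for all $n\ge1$, almost surely,

$$\mathcal L(\mathbf BZ_{n+1}\mid Z_1,\dots,Z_n)=\mathcal L(\mathbf BZ_{n+1}\mid \mathbf BZ_1,\dots,\mathbf BZ_n).\tag{2.1}$$

The left side is the transformed estimate. The right side is the estimate from the transformed data under the induced prior. Equality holds as soon as the left side depends only on the $\mathbf BZ_i$.

A **conjugate normal prior** has $P=N(\mu,\Sigma)$, where

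$$\mu\mid\Sigma\sim N(b,\Sigma/\theta),\qquad \pi(\Sigma)\propto|\Sigma|^{-(\nu+2k)/2}\exp(-\tfrac12\operatorname{tr}\Psi\Sigma^{-1}),\tag{2.2}$$

with $\theta,\nu>0$ and $\Psi$ positive definite. We allow $\theta=\infty$ (known mean) or $\nu=\infty$ (known covariance), but not both. Here $m$ is Student's $t$ with $\nu$ degrees of freedom, center $b$, and scale matrix $(1+1/\theta)\Psi/\nu$. For $\nu=\infty$ it is $N(b,(1+1/\theta)\Sigma)$. One observation $z$ increases $\theta$ and $\nu$ by one, and replaces $b$ and $\Psi$ by

$$b+\frac{z-b}{\theta+1},\qquad \Psi+\frac{\theta}{\theta+1}(z-b)(z-b)^T.$$

So $\mathbf Bb$ and $\mathbf B\Psi\mathbf B^T$ are updated through $\mathbf Bz$ alone, and (2.1) holds for every $\mathbf B$.

We impose two conditions.

**(C1)** With prior probability one, $P$ has a density $p$ that is positive on a connected open set $\Omega_P$ and zero elsewhere. The set may depend on $P$.

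**(C2)** For some $n\ge0$, the predictive distribution given $n$ observations almost surely has finite second moments.

Every conjugate normal prior satisfies both.

**Theorem 2.1** Let $k\ge2$, and let $\Pi$ satisfy (C1) and (C2). The following are equivalent:

(i) (2.1) holds for every $1\times k$ matrix $\mathbf B$;

(ii) (2.1) holds for every matrix $\mathbf B$ with $k$ columns;

(iii) $\Pi$ is a point mass or a conjugate normal prior.

It remains to show that (i) implies (iii). For measurability, take $\Omega_P$ to be the union of the rational balls on which $p>0$ almost everywhere. This lies between the original set and its closure, so it is still connected. We use jointly measurable versions of densities and conditional moments, and apply Fubini's theorem to null sets without comment.

## 3. TURNING THE DIRECTION OF PROJECTION

Through Section 7 we take $k=2$. For an angle $\phi$, let $X^\phi(z)$ and $Y^\phi(z)$ be the inner products of $z$ with $(\cos\phi,\sin\phi)$ and $(-\sin\phi,\cos\phi)$. A dot denotes $d/d\phi$, so $\dot X=Y$ and $\dot Y=-X$. Write $X_i=X^\phi(Z_i)$ and $Y_i=Y^\phi(Z_i)$. It is convenient to adjoin one more observation, $Z_0$.

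Let $\mathcal C$ be the class of priors satisfying (C1) and the following three conditions:

- $E|Z_1|^2<\infty$;
- almost all the sets $\Omega_P$ contain one fixed point;
- (2.1) holds for the projection $X^\phi$, for almost every $\phi$.

This class is invariant under invertible affine maps. Through Section 7, $\Pi\in\mathcal C$.

**Lemma 3.1**

(i) For almost every $\phi$ and every finite index set $J$, the families $(Y_i)_{i\in J}$ and $(X_i)_{i\notin J}$ are conditionally independent given $(X_i)_{i\in J}$.

(ii) Almost every posterior belongs to $\mathcal C$.

(iii) The law of $(Z_1,\dots,Z_n)$ is equivalent to Lebesgue measure on a connected open set $O_n$. Suppose a measurable function on $O_n$ is, for almost every $\phi$, almost surely a function of $X_1,\dots,X_n$. Then it is almost surely constant.

*Proof.* (i) By (2.1), for $j>n$ the law of $X_j$ given $Z_1,\dots,Z_n,X_{n+1},\dots,X_{j-1}$ depends only on $X_1,\dots,X_{j-1}$. So the law of $(X_j)_{j>n}$ given $Z_1,\dots,Z_n$ depends only on $X_1,\dots,X_n$. Now use exchangeability.

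(ii) The predictive distributions of a posterior are predictive distributions of $\Pi$, so (2.1) is inherited for almost every $(\phi,z)$. Also $\Pi^z\ll\Pi$, and $z_1\in\Omega_P$ with posterior probability one.

(iii) Let $O_n$ be the union of the products of rational balls that lie in $\Omega_P^n$ with positive probability. The density $E\prod p(z_i)$ is positive almost everywhere on $O_n$ and zero almost everywhere off it. The set $O_n$ is also the union of the $\Omega_P^n$ over a set of $P$ of probability one. These are connected and share a point, so $O_n$ is connected. For the last assertion, use two nonparallel projections as coordinates. On each coordinate box in $O_n$, the function depends only on the first coordinates and also only on the second. It is therefore locally constant almost everywhere. ∎

Under $m$, let $f_\phi,F_\phi,Q_\phi$ be the density, distribution function, and quantile function of $X^\phi$. By Lemma 3.1(iii), $f_\phi$ is positive almost everywhere on an interval and zero elsewhere. Hence $Q_\phi$ is locally absolutely continuous, with $Q_\phi'=1/f_\phi(Q_\phi)$. Let $r_\phi(x)$ and $S_\phi(x)$ be the conditional mean and variance of $Y$ given $X=x$, so that $0<S_\phi<\infty$ almost surely. The **level** of a point is $U^\phi(z)=F_\phi(X^\phi(z))$. Write $U_i=U^\phi(Z_i)$.

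**Lemma 3.2** For every $z$, the function $\phi\mapsto U^\phi(z)$ is absolutely continuous, and $\int_0^{2\pi}|\dot U|\,d\phi\le2$. For almost every $\phi$ and $m$-almost every $z$,

$$\dot U=f_\phi(X)\,[Y-r_\phi(X)]\ne0.\tag{3.1}$$

*Proof.* The level $U^\phi(z)$ is the $m$-probability of the half-plane $\{z':X^\phi(z')\le X^\phi(z)\}$. As the half-plane turns about $z$, a point $z'$ crosses its edge when $z'=z-s(-\sin\phi,\cos\phi)$. The point enters if $s>0$ and leaves if $s<0$. In these polar coordinates $dz'=|s|\,ds\,d\phi$. Writing $m$ also for the density, we see that $U^\phi(z)$ is an indefinite integral in $\phi$ of

$$\int s\,m\big(z-s(-\sin\phi,\cos\phi)\big)\,ds.$$

This equals the expression in (3.1). Each point crosses twice in a full turn, which gives the bound. ∎

**Theorem 3.1**

(i) The density $c(u,v)$ of $(U_1,U_2)$, called the **copula** of $\Pi$, does not depend on $\phi$.

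(ii) For each $n$, almost all posteriors given $n$ observations have the same copula $c_n$.

(iii) $\Pi$ is a point mass if and only if $c\equiv1$. If $\Pi$ is not a point mass, then almost surely the posterior is not one either.

*Proof.* (i) Let $\chi,\psi$ be polynomials. By Lemma 3.2, $E[\chi(U_1)\psi(U_2)]$ is absolutely continuous in $\phi$, with derivative

$$E[\chi'(U_1)\psi(U_2)\dot U_1]+E[\chi(U_1)\psi'(U_2)\dot U_2].$$

Both terms vanish, because $E[\dot U_i\mid X_1,X_2]=0$ by (3.1) and Lemma 3.1(i).

(ii) By (i), each moment of the posterior copula is free of $\phi$. By Lemma 3.1(i), it is a function of $X_1,\dots,X_n$ for almost every $\phi$. Apply Lemma 3.1(iii).

(iii) We have $\operatorname{Cov}(1_A(X_1),1_A(X_2))=\operatorname{Var}P(X\in A)$, so the first claim follows from the Cramér–Wold theorem. By (ii), if the posteriors given one observation are point masses with positive probability, they are almost surely so. Then $P=T(Z_1)$ for a measurable $T$, so $T=P$ almost everywhere on $\Omega_P$. These open sets share a point, and hence $P$ is constant. Induction handles larger samples. ∎

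## 4. LINEAR REGRESSION ACROSS THE DIRECTION OF PROJECTION

Let $R_\phi(x,t)=\operatorname{Cov}(Y_1,Y_2\mid X_1=x,X_2=t)$, taken as zero where $(X_1,X_2)$ has density zero. Define

$$\sigma_\phi(u)=E[\dot U^2\mid U=u]=f_\phi(x)^2S_\phi(x),\qquad x=Q_\phi(u).$$

**Theorem 4.1** There is a function $\kappa$ on $(0,1)^2$, determined almost everywhere by $c$ and zero where $c=0$, such that for almost every $\phi$,

$$E[\dot U_2\mid Z_1,U_2]=\kappa(U_1,U_2)\,\dot U_1.\tag{4.1}$$

With $x=Q_\phi(u)$ and $t=Q_\phi(v)$, we have almost everywhere

$$\kappa(u,v)\,\sigma_\phi(u)=f_\phi(x)f_\phi(t)R_\phi(x,t)=\kappa(v,u)\,\sigma_\phi(v).\tag{4.2}$$

If $\kappa\equiv0$, then $\Pi$ is a point mass.

*Proof.* For a polynomial $\chi$ and a single observation $z$, put

$$h(u)=\int\chi(v)c(u,v)\,dv,\qquad g_z(\phi)=\int\chi(U^\phi)\,dm^z.$$

By Lemma 3.2, $g_z$ is absolutely continuous, with $\dot g_z=E[\chi'(U_2)\dot U_2\mid Z_1=z]$. By (2.1), $g_z(\phi)=h(U^\phi(z))$ for almost every $(\phi,z)$.

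Fix a $z$ for which this holds for almost every $\phi$. Fix an angle $\phi_0$ at which $g_z$ and $U^\phi(z)$ are differentiable and $\dot U\neq0$, and let $u_0=U^{\phi_0}(z)$. Every $u$ near $u_0$ equals $U^\phi(z)$ for some $\phi$ with $|\phi-\phi_0|=O(|u-u_0|)$. An absolutely continuous function maps null sets to null sets, so $h(u)=g_z(\phi)$ for almost every such $u$. Thus, outside a null set of $u$,

$$h(u)=g_z(\phi_0)+\frac{\dot g_z(\phi_0)}{\dot U^{\phi_0}(z)}\,(u-u_0)+o(|u-u_0|).$$

The slope in such an expansion is determined by $h$ and $u_0$.

Now let $\chi'$ run through the powers. It follows that the finite signed measure $E[\dot U_2;\,U_2\in dv\mid Z_1]/\dot U_1$ has moments depending only on $c$ and $U_1$. The same is then true of the measure itself. Its density with respect to $c(U_1,v)\,dv$ is $\kappa(U_1,v)$.

For (4.2), compute $E[\dot U_1\dot U_2\mid U_1,U_2]$ by conditioning first on $Z_1$ or first on $Z_2$, and use Lemma 3.1(i). Finally, if $\kappa\equiv0$, then $g_z$ is free of $\phi$. By Lemma 3.1(iii) it is also free of $z$, and so $c\equiv1$. ∎

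Let $\kappa_n$ be the function determined by $c_n$. Fix $\phi$ outside a null set, and let $\mathcal X$ be the $\sigma$-field generated by all the $X_i$. Given $\mathcal X$, the $Y_i$ have variances $S(X_i)$ and covariances $R(X_i,X_j)$. *All correlations and regressions among the $Y_i$ will be conditional on $\mathcal X$.*

Let $\varrho_n$ be the partial correlation of $Y_{n+1}$ and $Y_{n+2}$ given $Y_1,\dots,Y_n$. Let $W_j$ be the level of $Z_j$ in the predictive distribution given $Z_1,\dots,Z_n$. By (2.1), $W_j$ is a function of $X_1,\dots,X_n,X_j$.

**Corollary 4.1**

(i) $E[Y_0\mid\mathcal X,Y_1,\dots,Y_n]$ is the least-squares affine predictor of $Y_0$.

(ii) $\varrho_n^2=\kappa_n(W_{n+1},W_{n+2})\,\kappa_n(W_{n+2},W_{n+1})$. In particular, $\varrho_n^2$ is independent of $X_1,\dots,X_n$.

(iii) $E\varrho_n^2\to0$.

*Proof.* Let $r_n(t)=E[Y_0\mid Z_1,\dots,Z_n,X_0=t]$. By Lemma 3.1(i), conditioning on further $X$'s does not change this. Apply (4.1) to the posterior to get

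$$r_{n+1}(t)=r_n(t)+\beta_n(X_{n+1},t)\,[Y_{n+1}-r_n(X_{n+1})],$$

$$\beta_n(x,t)=\kappa_n(F_n(x),F_n(t))\,f_n(x)/f_n(t).$$

Here $F_n$ and $f_n$ describe the predictive distribution of $X$, which depends only on $X_1,\dots,X_n$. By induction, $r_n$ is affine in $Y_1,\dots,Y_n$ with $\mathcal X$-measurable coefficients. This proves (i).

The residuals $e_j=Y_{n+j}-r_n(X_{n+j})$ satisfy

$$E[e_1e_2\mid\mathcal X]=\beta_n(X_{n+1},X_{n+2})\,E[e_1^2\mid\mathcal X]=\beta_n(X_{n+2},X_{n+1})\,E[e_2^2\mid\mathcal X].$$

Multiplying the last two expressions gives the formula in (ii). The independence follows from Theorem 3.1(ii).

For (iii), let $L_n$ be the residual variance of $Y_0$ given $Y_1,\dots,Y_n$. It decreases with $n$, and

$$L_n\ge E[\operatorname{Var}(Y_0\mid P,X_0)\mid\mathcal X]>0,$$

because $P$ has a density. So $1-L_{n+1}/L_n\to0$ almost surely. This quantity lies in $[0,1]$ and has the law of $\varrho_n^2$. ∎

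## 5. THE LEVELS DO NOT SPLIT INTO UNCORRELATED GROUPS

Equation (4.2) compares $\sigma_\phi(u)$ with $\sigma_\phi(v)$ only when $\kappa(u,v)\ne0$. We now show that these comparisons link all the levels.

Call a set $D\subset(0,1)$ **isolated** if $\kappa=0$ almost everywhere on $D\times D^c$. Call a level $u$ **inert** if $\kappa(u,\cdot)=0$ almost everywhere. Since $\kappa(u,v)$ and $\kappa(v,u)$ vanish together, the isolated sets form a $\sigma$-field.

Outside the inert levels, this $\sigma$-field is purely atomic. Indeed, an isolated set without atoms can be split into isolated pieces of measure less than any $\delta>0$. For almost every $u$ in it, the set $\{v:\kappa(u,v)\ne0\}$ then has measure less than $\delta$, so $u$ is inert.

**Lemma 5.1** Fix $\phi$ outside a null set, and let $W_0$ be the level of $Z_0$ in the predictive distribution given $Z_1$. Almost surely, if $W_0$ is inert for $\kappa_1$, then $U_0$ is inert for $\kappa$.

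*Proof.* On this event, $Y_0$ has zero partial correlation with every $Y_j$, $j\ge2$, given $Y_1$. By Corollary 4.1(i), for every $n\geq1$,

$$E[Y_0\mid\mathcal X,Y_1,\dots,Y_n]=r(X_0)+\beta\,[Y_1-r(X_1)],\qquad\beta=R(X_0,X_1)/S(X_1).$$

By martingale convergence, the left side tends to $E[Y_0\mid P,X_0]$. Given $P$ and $\mathcal X$, the law of $Y_1$ has no atoms, so $\beta=0$. Hence $R(X_0,X_j)=0$ for all $j\geq1$. Therefore $R(X_0,\cdot)$ vanishes almost everywhere on the projection $I_P$ of $\Omega_P$, which is an open interval containing $X_0$.

Let $T_\delta$ be the set of $t$ for which $R(t,\cdot)=0$ almost everywhere on $(t-\delta,t+\delta)$. It suffices to show that $R=0$ almost everywhere on $T_\delta\times R^1$.

Take rational intervals $J,J'$, with $J$ shorter than $\delta$, such that $J\cup J'\subset I_P$ with positive probability. Then $(X_1,\dots,X_{N+1})$ has positive density on $J^N\times J'$. At almost every point $(t_1,\dots,t_N,a)$ of $(J\cap T_\delta)^N\times J'$, the variables $Y_1,\dots,Y_N$ are uncorrelated. Bessel's inequality gives

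$$\sum_{i=1}^N R(t_i,a)^2/S(t_i)\le S(a).$$

Average over the $t_i$ and let $N\to\infty$. Then $R=0$ almost everywhere on $(J\cap T_\delta)\times J'$. The rectangles $J\times J'$ cover almost every point where $(X_1,X_2)$ has positive density. ∎

**Theorem 5.1** If $\Pi$ is not a point mass, every isolated set has measure zero or one.

*Proof.* By Theorem 4.1, there is an atom $D$ consisting of levels that are not inert. It suffices to show that its measure $|D|$ is one. Suppose $|D|<1$, and put $A=Q_\phi(D)$. For almost every $\phi$,

$$\text{the }Y_i\text{ with }X_i\in A\text{ are uncorrelated with the }Y_j\text{ with }X_j\notin A.\tag{5.1}$$

*Step 1: $P(X\in A)$ is not random.* Fix a typical single observation $z$, and let $W^\phi$ be the level function of $m^z$. For almost every $\phi$, consider the set of posterior levels that correspond to points of $A$. By (5.1) it is isolated for $\kappa_1$. By Lemma 5.1 it contains no inert levels of $\kappa_1$, up to a null set. So it is a union of atoms for $\kappa_1$. For each atom $D'$ of $\kappa_1$, therefore,

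$$m^z\{U^\phi\in D,\ W^\phi\in D'\}\in\{0,|D'|\}\quad\text{for almost every }\phi.\tag{5.2}$$

This probability is continuous in $\phi$. To see this, note that $U^\phi$ is pointwise continuous in $\phi$, and is uniformly distributed under $m$ for every $\phi$. Approximating $1_D$ by continuous functions shows that $1_D(U^\phi)$ is continuous in $L^1(m)$. It is then continuous in $L^1(m^z)$, since $m^z\ll m$. The same argument applies to $1_{D'}(W^\phi)$ under $m^z$.

So (5.2) is constant in $\phi$. Summing over the countably many atoms, we find that $m^z\{U^\phi\in D\}$ has the same value for almost every $\phi$. By (2.1) and Lemma 3.1(iii), this value does not depend on $z$. Thus $1_A(X_1)$ and $1_A(X_2)$ are uncorrelated, and $P(X\in A)=|D|$ almost surely.

*Step 2: a contradiction.* Fix a typical $\phi$, and let $E_n$ be the event that none of $X_1,\dots,X_n$ lies in $A$. Given $P$, its probability is the positive constant $(1-|D|)^n$. So $E_n$ is independent of $(Z_{n+1},Z_{n+2})$.

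If $E_n$ occurs and $X_{n+1},X_{n+2}\in A$, then by (5.1), $\varrho_n$ is the ordinary correlation of $Y_{n+1}$ and $Y_{n+2}$. By Corollary 4.1(ii),

$$E\varrho_n^2=E[\varrho_n^2\mid E_n]\ge E[\varrho_0^2;\ X_1,X_2\in A]>0\quad\text{for all }n.$$

This contradicts Corollary 4.1(iii). ∎

**Corollary 5.1** If $\Pi$ is not a point mass, there are positive finite functions $H$ and $\sigma$ such that, almost everywhere,

$$\sigma_\phi(u)=H(\phi)\,\sigma(u).\tag{5.3}$$

*Proof.* Take $\sigma=\sigma_{\phi_0}$ for a typical $\phi_0$. By (4.2), the ratio $\sigma_\phi/\sigma$ has equal values at $u$ and $v$ wherever $\kappa(u,v)\ne0$. So each set $\{\sigma_\phi/\sigma>a\}$ is isolated, and the ratio is constant in $u$. ∎

## 6. THE PREDICTIVE DISTRIBUTION IS ELLIPTICAL

**Theorem 6.1** Suppose $\Pi\in\mathcal C$ is not a point mass, and standardize $m$ to have mean zero and identity covariance. Then $m$ is invariant under rotations, and almost everywhere

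$$f(x)S(x)=\int_x^\infty t f(t)\,dt.\tag{6.1}$$

*Proof.* Put $G_\phi(u)=\int_u^1Q_\phi$. This function is bounded and continuous in $(\phi,u)$. It is positive for $0<u<1$, and zero at $u=0$ and $u=1$.

*Step 1: a differential equation.* For a polynomial $\chi$, let

$$J(\phi)=E[X\chi(U)]=\int\chi'(u)G_\phi(u)\,du.$$

By Lemma 3.2, $|Z|\,|\dot U|$ is integrable jointly in $\phi$ and $Z$, so we may differentiate under the expectation. Since $E[\dot U\mid X]=0$, we get $\dot J=E[Y\chi(U)]$. This is again absolutely continuous, and

$$\ddot J+J=E[\chi'(U)\,Y\dot U]=\int\chi'(u)\,\sigma_\phi(u)\,Q_\phi'(u)\,du.$$

The case $\chi'=1$ shows that $\sigma_\phi Q_\phi'$ is integrable in $(\phi,u)$. Now let $w$ be a periodic function with absolutely continuous derivative. Integrating by parts and using (5.3), we obtain for almost every $u$

$$\int(\ddot w+w)\,G_\phi(u)\,d\phi=\sigma(u)\int w(\phi)H(\phi)\,Q_\phi'(u)\,d\phi.\tag{6.2}$$

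*Step 2: $H$ is integrable.* Choose a set $K$ of positive measure on which $\sigma$ is bounded away from zero. Then $\int_KQ_\phi'\,du$ is the length of a set that $X^\phi$ hits with probability $|K|$. This length is bounded below uniformly in $\phi$. Indeed, $m$ has a density, and within any fixed disk a union of parallel strips of small total width has small area. The integrability of $H\sigma Q_\phi'$ therefore gives $\int H\,d\phi<\infty$.

*Step 3: an eigenvalue problem.* In $L^2(H\,d\phi)$ on the circle, consider the quadratic form

$$q(w)=\int(\dot w^2-w^2)\,d\phi,$$

defined on the Sobolev space $W^{1,2}$. That space embeds compactly in the continuous functions, and $H>0$ almost everywhere. A compactness argument gives a constant $C$ with

$$\int w^2\le\tfrac12\int\dot w^2+C\int Hw^2.$$

So $q$ is closed and bounded below, and its domain is compactly embedded. By the spectral theorem, $L^2(H\,d\phi)$ has an orthonormal basis $w_0,w_1,\dots$ with

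$$\ddot w_j+w_j=\gamma_jHw_j,\qquad q(w_j)=-\gamma_j,\qquad\gamma_0\ge\gamma_1\ge\cdots.$$

Wirtinger's inequality says that $q(w)\ge0$ whenever $\int w\,d\phi=0$. Hence $q$ cannot be negative definite on a two-dimensional space, and $\gamma_j\le0$ for all $j\ge1$.

*Step 4: only one coefficient survives.* Let

$$g_j(u)=\int w_j(\phi)\,G_\phi(u)\,H(\phi)\,d\phi.$$

This is continuous on $[0,1]$ and zero at both ends. For each interior $u$, the quantile $Q_\phi(u)$ is bounded in $\phi$. So Fubini's theorem shows that $g_j'$ is locally absolutely continuous, with $g_j''=-\int w_jHQ_\phi'\,d\phi$. Equation (6.2) becomes

$$\sigma(u)\,g_j''(u)=-\gamma_j\,g_j(u).$$

For $j\ge1$, the function $g_j$ is thus convex on every interval where it is positive, and concave on every interval where it is negative. Since it vanishes at 0 and 1, it is identically zero.

It follows that $G_\phi(u)=w_0(\phi)g_0(u)$, so all the projections of $m$ have the same law up to scale. They all have variance one, so their laws coincide and $m$ is invariant under rotations. Finally, $J$ is now constant in $\phi$. Step 1 then gives $\sigma_\phi Q_\phi'=G_\phi$, which is (6.1). ∎

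## 7. IDENTIFICATION OF THE PRIOR

**Theorem 7.1** A prior in $\mathcal C$ that is not a point mass is a conjugate normal prior.

*Proof.* Standardize as in Theorem 6.1. By that theorem and Theorem 3.1(i), the law of $(X_1,X_2)$ is the same for every $\phi$.

*Step 1: the predictive moments.* Let $M_j(x)=E[X_2^j\mid X_1=x]$ for $j=1,2$. Fix a typical $z$, with polar angle $\phi_z$. For almost every $\phi$, (2.1) gives

$$M_j\big(|z|\cos(\phi-\phi_z)\big)=E[X_2^j\mid Z_1=z].$$

The right side is a homogeneous polynomial of degree $j$ in $(\cos\phi,\sin\phi)$, and the left side is even about $\phi_z$. So on $(-|z|,|z|)$, almost everywhere, $M_1$ is a multiple of $x$ and $M_2$ is an even quadratic.

Let $|z|$ approach its essential supremum. We obtain constants $\lambda,v_0,v_2$ such that $m^z$ has

$$\text{mean }\lambda z,\qquad\text{covariance }v_0I+v_2zz^T.\tag{7.1}$$

Write $v(x)=v_0+v_2x^2$ and $\varepsilon=v_2/v_0$. Here $v_0>0$, since the covariance is nonsingular. Also

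$$v_0+v_2=Ev(X_1)=1-\lambda^2>0.$$

The constant $\lambda=\operatorname{Cov}(X_1,X_2)$ is the prior variance of the population mean of $X$. Hence $0\le\lambda<1$ and $\varepsilon>-1$.

*Step 2: the conditional variance.* By Theorems 3.1(iii) and 6.1, $m^z$ is also elliptical, so its regression of $Y$ on $X$ is linear. With $z=(x,y)$ in the rotated coordinates, (7.1) gives

$$E[Y_2\mid Z_1=z,\,X_2=t]=\lambda y+\frac{v_2xy}{v(x)}\,(t-\lambda x)=y\,\frac{\lambda v_0+v_2xt}{v(x)}.$$

Multiply by $y$ and average, noting that $r\equiv0$. Where $(X_1,X_2)$ has positive density, this yields

$$R(x,t)=(\lambda v_0+v_2xt)\,S(x)/v(x).$$

Since $R\not\equiv0$, we have $(\lambda,\varepsilon)\ne(0,0)$. Since $R$ is symmetric, $S/v$ has equal values at $x$ and $t$ wherever $R(x,t)\ne0$. By Theorem 5.1 it is constant. As $ES(X)=1$,

$$S(x)=(1+\varepsilon x^2)/(1+\varepsilon).\tag{7.2}$$

*Step 3: updating the constants.* The posterior given $Z_1$ has its own constants $\lambda',v_0',\varepsilon'$. For almost every $\phi$, they are determined by the conditional law of $(X_2,X_3)$ given $Z_1$, and so are functions of $X_1$. By Lemma 3.1(iii) they are not random. Thus

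$$E[X_3\mid X_1,X_2]=\lambda X_1+\lambda'(X_2-\lambda X_1),$$

$$\operatorname{Var}(X_3\mid X_1,X_2)=v_0'\,[\,v(X_1)+\varepsilon'(X_2-\lambda X_1)^2\,].$$

Both expressions must be symmetric in $X_1$ and $X_2$. Comparing coefficients gives

$$\lambda'=\lambda/(1+\lambda),\qquad\varepsilon'=\varepsilon/(1+\varepsilon).\tag{7.3}$$

If $\varepsilon<0$, each observation would increase $1/\varepsilon$ by one, while $\varepsilon>-1$ requires $1/\varepsilon<-1$ at every stage. This is impossible, so $\varepsilon\ge0$.

*Step 4: the predictive density.* Let $g(x)$ be the right side of (6.1). By (6.1) and (7.2), on the support of $X$,

$$g'(x)=-(1+\varepsilon)\,x\,g(x)/(1+\varepsilon x^2).$$

A positive solution of this equation cannot tend to zero at a finite endpoint, so the support is the whole line. Solving gives

$$f(x)\propto(1+\varepsilon x^2)^{-(1+3\varepsilon)/(2\varepsilon)},$$

or the standard normal density if $\varepsilon=0$. So $m$ is Student's $t$ with $\nu=2+1/\varepsilon$ degrees of freedom.

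Put $\theta=1/\lambda-1$, and undo the standardization. The prior now has four parameters: the mean and covariance of $m$, together with $\theta\in(0,\infty]$ and $\nu\in(2,\infty]$, not both infinite. These determine $m$. By (7.1) and (7.3), they also determine the parameters of the posterior as functions of the observation. By induction they determine the law of the whole sequence, and so, by de Finetti's theorem, they determine $\Pi$. A conjugate normal prior with the same four parameters exists and belongs to $\mathcal C$. It must equal $\Pi$. ∎

## 8. COMPLETION OF THE PROOF, AND TWO CONSEQUENCES

*Proof of Theorem 2.1 for $k=2$.* Assume (i). Condition (C2) persists as $n$ increases, so we may take $n\ge1$. As in Lemma 3.1(ii), almost every posterior given $n$ observations belongs to $\mathcal C$. By Theorem 7.1, it is a point mass or a conjugate normal prior.

Suppose first that the posterior is conjugate with positive probability. Then $\Pi$ has a nonatomic part carried by normal distributions. Normal densities are positive everywhere, so almost every posterior has such a part too, and is therefore conjugate. Averaging the posteriors shows that $\Pi$ is carried by normal distributions.

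We may now recover $\Pi$ by dividing a typical posterior by its likelihood. When $\theta$ and $\nu$ are finite, this gives a density proportional to

$$|\Sigma|^{-(\nu'+2k+1)/2}\exp\{-\tfrac12\operatorname{tr}\Sigma^{-1}(\theta'\mu\mu^T-a\mu^T-\mu a^T+T)\},$$

for some real $\theta',\nu'$, vector $a$, and symmetric matrix $T$. Integrability in $\mu$ forces $\theta'>0$. The remaining Wishart integral converges only if $\nu'>0$ and $T-aa^T/\theta'$ is positive definite. So $\Pi$ has the form (2.2). If the mean or the covariance is known, only one of these two integrations is needed.

Suppose instead that almost every posterior is a point mass. By (2.1), for each $\phi$ the projection of $P$ is then a function of $X_1,\dots,X_n$. Draw $P$ and $P'$ independently from $\Pi$. Almost surely, for almost every $\phi$ at which the open intervals $I_P$ and $I_{P'}$ overlap, the projections of $P$ and $P'$ are equal. The set of angles of overlap is open and nonempty. Equality of the projections extends to its closure by continuity, and equality implies overlap. So this set is the whole circle, $P=P'$, and $\Pi$ is a point mass. ∎

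*Proof of Theorem 2.1 for $k>2$.* Assume (i), and project the observations onto any plane. The induced prior satisfies (C1) and (i). It also satisfies (C2), because by (2.1) its one-dimensional predictive distributions are those of the original prior. So it is a point mass or a conjugate normal prior. If it is a point mass for every plane, then so is $\Pi$.

Otherwise, the marginal of $P$ in some direction is random. Every plane through that direction then carries a conjugate prior. Hence the marginal is random in every direction, and every plane carries a conjugate prior.

The one-dimensional parameters $\theta$ and $\nu$ agree in any two directions, since these lie in a common plane. The location parameter is linear on each plane, and hence on $R^k$. The scale parameter is a positive definite quadratic form on each plane, and hence on $R^k$ by the parallelogram law. Let $\Pi_0$ be the conjugate normal prior with these parameters.

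For each $\xi$, the sequence $(\xi^TZ_i)$ has the same law under $\Pi$ and $\Pi_0$. Both priors satisfy (2.1), so their predictive distributions have the same projections in every rational direction. By induction on $n$, the two laws of $(Z_1,\dots,Z_n)$ agree. Thus $\Pi=\Pi_0$. ∎

**Corollary 8.1** Let $k\geq2$, and let $\Pi$ satisfy (C1), (C2), and Theorem 2.1(i). Suppose that, under sampling from a distribution $P_0$ with a density, the estimates $m^z$ converge weakly to $P_0$ in probability. Then either $P_0$ is normal or $\Pi$ is the point mass at $P_0$.

*Proof.* Unless $\Pi$ is a point mass, the estimates are Student distributions with $\nu+n$ degrees of freedom. Every weak limit of such a sequence is normal. ∎

**Corollary 8.2** Let $k\ge2$, and let $\Pi$ satisfy (C1) and (C2). Suppose that for every $\xi\ne0$, the marginal distribution of $\xi^TZ$ under $P$ is a priori independent of a version of the conditional distribution of $Z$ given $\xi^TZ$. Then $\Pi$ is a point mass or a conjugate normal prior.

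*Proof.* The likelihood factors into a marginal part and a conditional part. So the posterior of the marginal distribution depends only on the $\xi^TZ_i$, and (2.1) holds. ∎

## 9. DISCUSSION

Some hypotheses of Theorem 2.1 are clearly needed. In one dimension, every prior satisfies (2.1). Without densities, every Dirichlet process satisfies it. Coordinate projections alone would not suffice either. They allow independent coordinates with independent but otherwise arbitrary priors, and they allow histograms on a fixed grid with Dirichlet cell probabilities.

We have not determined whether (C2), or the connectedness in (C1), can be removed. Finite variance supplies the symmetry (4.2). Connectedness is used in Lemma 3.1(iii) and to make the quantile functions absolutely continuous.

The theorem also bears on the two extremes of the filtered-variate Dirichlet estimate. One extreme, the empirical distribution, is the Dirichlet-process estimate as the prior mass tends to zero. The other, the fitted normal distribution, is the large-sample form of the estimate from (2.2). Within (C1) and (C2), only the second has a Bayesian counterpart that commutes with linear maps. A Bayesian who wants a flexible density estimate in this class must accept that, for some linear function of the observations, the remaining coordinates will affect the estimate of its distribution.
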